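\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}_T^d}

\begin{document}
\title{Dynamic Regret of Momentum \textsc{AdaGrad}\\ from a Single Projected Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient methods are usually run with momentum, and often on losses that drift over time. Nazari and Khorram bounded the dynamic regret of one such method, M-\textsc{AdaGrad}, on strongly convex and smooth losses, in terms of the path-length of the minimizers. We give a one-page proof of their theorem, with constants that are never larger than theirs. The proof treats the whole run as one projected step for one function in one norm. Momentum and drift then enter through the same shift matrix, and the term that couples them cancels. We also show that, if the values of the constants may change, a bound with no path-length term follows in one line.
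\end{abstract}

\section{Introduction}

In online convex optimization, a learner chooses points $\bx_1,\ldots,\bx_T$ in a convex set $\cX\subset\mathbb{R}^p$, and sees the convex loss $f_t$ only after committing to $\bx_t$. Static regret compares the learner with the best fixed point. When the losses drift, a more demanding measure is the \emph{dynamic regret}
\begin{equation}\label{regret}
\Reg:=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx_t^*)\big),\qquad \bx_t^*\in\argmin_{\bx\in\cX}f_t(\bx).
\end{equation}
Bounds against moving comparators are commonly stated through their path-length \cite{zinkevich}. For strongly convex and smooth losses, \cite{mokhtari} showed that online gradient descent has dynamic regret $O(1+\sum_t\|\bx^*_{t+1}-\bx^*_t\|)$. With several gradient queries per round, \cite{zhang} obtained a bound in terms of the squared path-length, and \cite{zhao} added one in terms of the variation of the losses.

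A second line of work adapts the stepsize of each coordinate to the observed gradients. It includes \textsc{AdaGrad} \cite{duchi,mcmahan} and its descendants with momentum \cite{kingma,reddi}. Static regret bounds with a constant momentum parameter were proved in \cite{alacaoglu}, by a summation by parts. Nazari and Khorram \cite{NK} brought the two lines together. Their main theorem, \cite[Theorem~6]{NK}, bounds \eqref{regret} for \textsc{AdaGrad} with momentum (M-\textsc{AdaGrad}). Their proof, the only one we know of, goes through a perturbed contraction lemma and six auxiliary lemmas. Table~\ref{tab} compares it with ours.

Regarding a sequence of decisions as one point of $\cX^T$ is a known device. It is used in \cite{li} to derive online algorithms from offline gradient descent, and in \cite{sparse,jacobsen} to reduce dynamic regret to static regret. We use it to analyze a given run after the fact, when all the adaptive weights are known.

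\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Item & Proof in \cite{NK} & This paper\\
\midrule
Setting & $T$ steps in $T$ norms & One step in one norm\\
Size of the momentum & Unrolled recursion, double sums & Triangle inequality\\
Momentum times drift & Entrywise bound on $\bv_t^{-1/2}\bmm_t$ & Cancels\\
Boundary term at $t=T$ & Separate estimate & No separate estimate\\
Tracking error & Three-term decomposition & One expanded square\\
\bottomrule
\end{tabular}
\caption{The two proofs of the regret bound for M-\textsc{AdaGrad}.}\label{tab}
\end{table}

\paragraph{Contributions.}
We prove \cite[Theorem~6]{NK} for its whole range of parameters, with constants at most the original ones (Theorem~\ref{main}). The proof relies on no cited result. It also avoids an estimate in \cite{NK} that is incorrect as written (Remark~\ref{compare}). We then observe that the same curvature assumption gives a bound free of the path-length for every algorithm (Theorem~\ref{any}).

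\paragraph{Outline.}
Section~\ref{prelim} recalls the method and puts it in matrix form. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:multi} treats other algorithms, among them the multiple-gradient variant of \cite{NK}. Section~\ref{sec:ex} gives two examples about the scope of the statements, and Section~\ref{sec:concl} concludes. The Appendix holds the short proof of our only lemma.

\section{Mathematical Preliminaries and Notations}\label{prelim}

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$. Powers of vectors and the product $\odot$ act entrywise, and $x_{t,i}$ is entry $i$ of $\bx_t$. For a weight vector $\bv$, let $\|\bx\|_{\bv}^2=\sum_i v_ix_i^2$, and let $\Pi_{\cX,\bv}$ be the projection onto $\cX$ in this norm. A sequence of $T$ vectors in $\mathbb{R}^p$ is stored as the rows of a $T\times p$ matrix, and $\langle A,B\rangle=\sum_{t,i}a_{t,i}b_{t,i}$. The set $\cX^T$ consists of the matrices with all rows in $\cX$. The $T\times T$ \emph{shift} $S$ and its transpose act on the rows by
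\[
S(\mathbf a_1,\ldots,\mathbf a_T)=(\mathbf a_2,\ldots,\mathbf a_T,\mathbf 0),\qquad
S^\top(\mathbf a_1,\ldots,\mathbf a_T)=(\mathbf 0,\mathbf a_1,\ldots,\mathbf a_{T-1}).
\]

\subsection{Review of the M-\textsc{AdaGrad} Method}
Fix $\alpha>0$, $\beta\in[0,1)$ and $\bx_1\in\cX$. Starting from $\bmm_0=\bv_0=\mathbf 0$, the method computes $\bg_t=\nabla f_t(\bx_t)$ and
\begin{gather*}
\bmm_t=\beta\bmm_{t-1}+(1-\beta)\bg_t,\qquad \bv_t=\bv_{t-1}+\bg_t\odot\bg_t,\\
\bx_{t+1}=\Pi_{\cX,\bv_t^{1/2}}\big(\bx_t-\alpha\bv_t^{-1/2}\odot\bmm_t\big).
\end{gather*}
Let $X,X^+,X^*,G,M,H$ be the matrices whose $t$-th rows are $\bx_t,\bx_{t+1},\bx_t^*,\bg_t,\bmm_t,\bv_t^{1/2}$, respectively, and put
\[
\|A\|_H^2:=\sum_{t,i}h_{t,i}a_{t,i}^2,\qquad \|A\|_*^2:=\sum_{t,i}\frac{a_{t,i}^2}{h_{t,i}}.
\]
By the Cauchy--Schwarz inequality, $|\langle A,B\rangle|\le\|A\|_*\|B\|_H$. The momentum recursion and the sum of the optimality conditions of the $T$ projections now read
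\begin{gather}
M=\beta S^\top M+(1-\beta)G,\label{mom}\\
\big\langle\alpha M+H\odot(X^+-X),\,X^+-Y\big\rangle\le0\qquad\text{for all }Y\in\cX^T.\label{step}
\end{gather}
Thus $X^+$ is one projected step from $X$.

Zero weights are harmless. If $h_{t,i}=0$, then $g_{s,i}=m_{s,i}=0$ for all $s\le t$. We apply $\|\cdot\|_*$ only to $G$, $M$ and $S^\top M$, so everything below holds with $0/0=0$ and any choice of minimizer in the projection.

\section{Momentum \textsc{AdaGrad}}\label{sec:main}

We work under two of the three assumptions of \cite{NK}. The remaining one, a uniform bound on the gradients, is not needed.

\begin{assum}\label{curv}
There are $\lambda,L>0$ such that, for all $t\in[T]$ and $\bx,\by\in\cX$,
\[
\frac\lambda2\|\by-\bx\|^2_{\bv_t^{1/2}}\le f_t(\by)-f_t(\bx)-\langle\nabla f_t(\bx),\by-\bx\rangle\le\frac L2\|\by-\bx\|^2_{\bv_t^{1/2}}.
\]
\end{assum}

\begin{assum}\label{diam}
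Any two points of the compact convex set $\cX$ are at $\ell_\infty$-distance at most $D_\infty$.
\end{assum}

In \cite[Section~2.1]{NK}, strong convexity and smoothness are defined with respect to a weighted norm, and the proofs there take the weight for $f_t$ to be $\bv_t^{1/2}$. Assumption~\ref{curv} spells this out. Section~\ref{sec:ex} shows that the theorem would be false with the Euclidean norm instead.

Write $g_{1:T,i}=(g_{1,i},\ldots,g_{T,i})$ and $C^*_{T,i}=\sum_{t=1}^{T-1}|x^*_{t+1,i}-x^*_{t,i}|$. The bound involves the two quantities
\[
V:=\sum_{i=1}^p\|g_{1:T,i}\|=\sum_{i=1}^pv_{T,i}^{1/2},\qquad P:=\sum_{i=1}^pv_{T,i}^{1/2}C^*_{T,i}.
\]
The constants of \cite[Theorem~6]{NK} are written there through $\bar\sigma=1-2\lambda/(\lambda+1/\alpha)$ and $\tilde\sigma=2/(\lambda+1/\alpha)$. Put
\[
\theta:=(1-\bar\sigma)^{-1}=\frac1{2\lambda\alpha}+\frac12 .
\]
Since $\theta\tilde\sigma=1/\lambda$, those constants are
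\begin{gather*}
\varpi_1=1+\frac{\alpha\beta}{\lambda(1-\beta)^3},\qquad
\varpi_2=\theta D_\infty+\frac{\beta^2}{2\lambda(1-\beta)},\\
\varpi_3=\frac\theta2D_\infty^2V+\frac\theta2\|\bx_1-\bx_1^*\|^2_{\bv_1^{1/2}}+\frac{\beta D_\infty^2V}{4\lambda\alpha(1-\beta)}.
\end{gather*}

The next lemma collects what we need to know about the weights. It is checked in the Appendix.

\begin{lem}\label{weights}
\textup{(i)} Every $T\times p$ matrix $A$ satisfies $0\le\|A\|_H^2-\|SA\|_H^2\le V\max_{t,i}a_{t,i}^2$.

\noindent\textup{(ii)} $\|M\|_*^2\le\|G\|_*^2\le2V$.
\end{lem}

\begin{thm}\label{main}
Under Assumptions~\ref{curv} and~\ref{diam}, M-\textsc{AdaGrad} with $\alpha\le1/L$ satisfies
\[
\Reg\le\Big(1+\frac{\alpha\beta}{\lambda(1-\beta)^2}\Big)V+\theta D_\infty P+\frac\theta2D_\infty^2V
\le\varpi_1V+\varpi_2P+\varpi_3 .
\]
\end{thm}

\begin{proof}
The second inequality holds term by term. For the first, let $F(Y)=\sum_tf_t(\by_t)$. On $\cX^T$ this function is $\lambda$-strongly convex and $(1/\alpha)$-smooth for $\|\cdot\|_H$. It is minimized at $X^*$, and $\nabla F(X)=G$. Put
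\[
E:=X-X^*,\qquad W:=X^+-X^*,\qquad \Delta:=W-SE .
\]
By convexity, Young's inequality and Lemma~\ref{weights}(ii),
\begin{equation}\label{reduce}
\Reg=F(X)-F(X^*)\le\langle G,E\rangle\le V+\tfrac12\|E\|_H^2 .
\end{equation}
It remains to bound $\|E\|_H^2$.

\emph{The step.} Since $X^+-X=W-E$, the choices $Y=X$ and $Y=X^*$ in \eqref{step} give, respectively,
\begin{equation}\label{proj}
\|W-E\|_H\le\alpha\|M\|_*,\qquad
\|W-E\|_H^2\le\|E\|_H^2-\|W\|_H^2-2\alpha\langle M,W\rangle .
\end{equation}
Next,
\[
\frac\lambda2\|W\|_H^2\le F(X^+)-F(X^*)\le\langle G,W\rangle+\frac1{2\alpha}\|W-E\|_H^2-\frac\lambda2\|E\|_H^2 .
\]
The left inequality is strong convexity at $X^*$, where $\langle\nabla F(X^*),W\rangle\ge0$. The right one bounds $F(X^+)-F(X)$ by smoothness and $F(X)-F(X^*)$ by strong convexity, both at $X$. Insert the second part of \eqref{proj} and use $\lambda\theta=\frac1{2\alpha}+\frac\lambda2$ to get
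\begin{equation}\label{onestep}
\lambda\|E\|_H^2\le\lambda\theta\big(\|E\|_H^2-\|W\|_H^2\big)+\langle G-M,W\rangle .
\end{equation}

\emph{The momentum.} Let $b=\beta/(1-\beta)$. By \eqref{mom}, $G-M=b(M-S^\top M)$. Also $W-SW=\Delta-S(W-E)$, and $\|S(W-E)\|_H\le\alpha\|M\|_*$ by Lemma~\ref{weights}(i) and \eqref{proj}. Hence, by Young's inequality,
\begin{align}
\langle G-M,W\rangle&=b\langle M,\Delta\rangle-b\langle M,S(W-E)\rangle\notag\\
&\le\frac1{2\alpha}\|\Delta\|_H^2+\alpha\Big(\frac{b^2}2+b\Big)\|M\|_*^2
\le\lambda\theta\|\Delta\|_H^2+\frac{2\alpha\beta}{(1-\beta)^2}V,\label{momentum}
\end{align}
where the last step uses $b^2+b=\beta/(1-\beta)^2$ and Lemma~\ref{weights}(ii).

\emph{The drift.} The entries of $E$ are at most $D_\infty$ in absolute value. Row $t<T$ of $\Delta$ is $\bx^*_{t+1}-\bx^*_t$, and row $T$ of $SE$ is zero. As $h_{t,i}\le h_{T,i}$, it follows that $|\langle SE,H\odot\Delta\rangle|\le D_\infty P$. Expanding $W=SE+\Delta$ and using Lemma~\ref{weights}(i), we obtain
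\begin{align}
\|E\|_H^2-\|W\|_H^2&=\|E\|_H^2-\|SE\|_H^2-2\langle SE,H\odot\Delta\rangle-\|\Delta\|_H^2\notag\\
&\le D_\infty^2V+2D_\infty P-\|\Delta\|_H^2 .\label{drift}
\end{align}

When \eqref{momentum} and \eqref{drift} are put into \eqref{onestep}, the terms in $\|\Delta\|_H^2$ cancel. This leaves
\[
\|E\|_H^2\le\theta\big(D_\infty^2V+2D_\infty P\big)+\frac{2\alpha\beta}{\lambda(1-\beta)^2}V,
\]
and \eqref{reduce} gives the theorem.
\end{proof}

\begin{rem}\label{compare}
Three of the ingredients are known. The reduction \eqref{reduce} to the tracking error is from \cite{NK}. For $\beta=0$, inequality \eqref{onestep} is the classical contraction of projected gradient descent, as in \cite[Lemma~5]{zhang}. Moving $S^\top$ across the inner product in \eqref{momentum} is the summation by parts of \cite[Lemma~1]{alacaoglu}.

The saving comes from the matrix $\Delta$, whose norm we never have to estimate. Its last row carries the boundary term, which is bounded separately in \cite{alacaoglu,NK}. Its other rows carry the product of momentum and drift. The proof of \cite[Lemma~4]{NK} bounds that product by using $\beta$ as an entrywise bound on $v_{t,i}^{-1/2}m_{t,i}$. For $t=1$ and $g_{1,i}>0$ this ratio equals $1-\beta$, so that estimate fails when $\beta<1/2$. Theorem~\ref{main} shows that the stated regret bound is nevertheless true.
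\end{rem}

\section{Multiple Momentum \textsc{AdaGrad} and Other Methods}\label{sec:multi}

If the values of the constants may change, the update rule can be ignored altogether. The following is the Polyak--\L{}ojasiewicz inequality \cite{polyak} for $F$, combined with Lemma~\ref{weights}.

\begin{thm}\label{any}
Let $\bx_1,\ldots,\bx_T\in\cX$ be arbitrary, with $\bg_t=\nabla f_t(\bx_t)$ and $\bv_t=\sum_{s\le t}\bg_s\odot\bg_s$. If the lower bound in Assumption~\ref{curv} holds, then $\Reg\le V/\lambda$.
\end{thm}

\begin{proof}
The estimate $\|G\|_*^2\le2V$ uses only the definition of $\bv_t$. So, with $E=X-X^*$,
\[
\Reg\le\langle G,E\rangle-\frac\lambda2\|E\|_H^2\le\frac1{2\lambda}\|G\|_*^2\le\frac V\lambda.\qedhere
\]
\end{proof}

\begin{rem}
This one line often gives \cite[Theorem~6]{NK} even with its original constants. Indeed, by the AM--GM inequality,
\[
\varpi_1V+\varpi_3\ge\Big(\lambda+\frac{\alpha\beta}{(1-\beta)^3}+\frac{D_\infty^2}{4\alpha(1-\beta)}\Big)\frac V\lambda
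\ge\Big(\lambda+\frac{D_\infty\sqrt\beta}{(1-\beta)^2}\Big)\frac V\lambda .
\]
For $\beta=0.9$, the last bracket exceeds $1$ as soon as $D_\infty\ge0.011$. Theorem~\ref{main} is needed to cover all values of the parameters.
\end{rem}

\begin{rem}
The variant MM-\textsc{AdaGrad} of \cite{NK} makes several inner steps per round. Its first inner step uses exactly the $\bg_t$ and $\bv_t$ of Theorem~\ref{any}, so its regret is at most $V/\lambda$ for any number of inner steps. The two bounds stated for it in \cite[Theorem~9]{NK} are at least $V$ and $LD_\infty^2V$, respectively. Both therefore follow, without their path-length terms, up to a factor that depends only on $\lambda$, $L$ and $D_\infty$. We do not claim the printed constants of that extension.
\end{rem}

\section{Examples}\label{sec:ex}

In both examples $p=1$, $\cX=[0,1]$, $D_\infty=1$, $x_1=1$, $\beta=0$, and every minimizer is $0$.

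\paragraph{The norm in Assumption~\ref{curv} cannot be the Euclidean one.}
Take $T=400$ and $f_t(x)=400x^2$. The Euclidean constants are $\lambda=L=800$, and $\alpha=1/800$ gives $\theta=1$. Since $|g_t|\le v_t^{1/2}$, each step has length at most $\alpha$. So $x_t\ge1/2$ for all $t\in[T]$, and $\Reg\ge40000$. However, $P=0$ and $V\le800\sqrt T=16000$, whence
\[
\varpi_1V+\varpi_2P+\varpi_3=\tfrac32V+400\le24400 .
\]

\paragraph{The second bound for MM-\textsc{AdaGrad} fails as printed.}
Take $T=1$, $\alpha=1$ and $f_1(x)=c\big(x+(x-1)^2/20\big)$ with $c=0.01$. The inner iterates are $1,0,0,\ldots$, so the inner weights are $c$ and $0.9c$. The values $\lambda=0.1$ and $L=0.2$ are valid for both weights, and the regret is $0.95c$. The second bound of \cite[Theorem~9]{NK}, claimed for every $\gamma>0$, reduces to $f_1'(0)^2/(2\gamma)+2(L+\gamma)c$. At $\gamma=0.1$ this is less than $0.65c$. The example exploits the fact that the gradient norm in that bound is printed without a weight.

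\section{Conclusion}\label{sec:concl}

We have derived the dynamic regret bound of Nazari and Khorram for M-\textsc{AdaGrad} from one projected step on $\cX^T$. The momentum and the drift produce the same quadratic term with opposite signs, which shortens the proof and removes $\beta$ from the coefficient of the path-length. We have also seen that strong convexity in the adaptive norm alone bounds the regret of any method by $V/\lambda$.

\appendix
\section*{Appendix}
\subsection*{Details of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{weights}]
Put $h_{0,i}=0$ and $d_{t,i}=h_{t,i}-h_{t-1,i}$. These increments are nonnegative, and their sum over all $t$ and $i$ is $V$.

(i) We have $\|A\|_H^2-\|SA\|_H^2=\sum_{t,i}d_{t,i}a_{t,i}^2$.

(ii) From $g_{t,i}^2=h_{t,i}^2-h_{t-1,i}^2\le2h_{t,i}d_{t,i}$ we get $\|G\|_*^2\le2V$, which is the standard estimate of \cite[Lemma~3.5]{auer}. Since the weights are nondecreasing in $t$,
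\[
\|S^\top M\|_*^2=\sum_{t<T}\sum_i\frac{m_{t,i}^2}{h_{t+1,i}}\le\|M\|_*^2 .
\]
The triangle inequality in \eqref{mom} now gives $\|M\|_*\le\beta\|M\|_*+(1-\beta)\|G\|_*$, that is, $\|M\|_*\le\|G\|_*$.
\end{proof}

\end{document}
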